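# The Limits of Double Robustness with Data Missing Not at Random and an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sun et al. (2018) estimate the mean of an outcome missing not at random using an instrumental variable and working models for the baseline response propensity, the complete-case outcome law and the instrument law. Their doubly robust estimator needs the third model and one of the first two. We determine how much robustness any estimator can have. We assume a bounded outcome, a binary instrument that raises response, response log odds linear in the outcome, uniform positivity and relevance bounds, and parametric working models that contain suitable covariate-free laws. Suppose the truth lies within $L^2$ distances $\varepsilon_\lambda,\varepsilon_r,\varepsilon_q$ of the three models. Apart from a term $O(\sqrt{\log n/n})$, the minimax error for the mean and for the selection bias parameter has order
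$$\varepsilon_\lambda\varepsilon_r+\varepsilon_q\varepsilon_r+\varepsilon_q\varepsilon_\lambda$$
when the outcome is binary, and otherwise has order
$$\varepsilon_\lambda\varepsilon_r+\varepsilon_q\varepsilon_r+\varepsilon_q\sqrt{\varepsilon_\lambda\varepsilon_r}.$$
One estimator attains these orders without knowing the distances. We also give the order at each strength of selection bias. For a binary outcome, any two correct models permit uniformly consistent estimation and no single model does. For other outcomes the complete-case model suffices alone, while the other two models suffice only together.

*Key words and phrases:* Doubly robust, Instrumental variable, Minimax lower bound, Missing not at random, Variation dependence.

## 1. Introduction

Nonresponse in health and social surveys often depends on the outcome that the survey is meant to measure. The outcome is then missing not at random (MNAR), and methods that assume it is missing at random (MAR) are generally biased. One remedy is an instrumental variable (IV), which changes the chance of response but is independent of the outcome given covariates (Heckman, 1979; Tchetgen Tchetgen and Wirth, 2017).

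Sun et al. (2018) showed that an IV identifies the outcome law under a separable logistic response mechanism. Given a parametric selection bias function, they proposed a doubly robust estimator built from three working models. It tolerates a wrong model for either the baseline propensity or the complete-case outcome law, but its guarantee requires a correct model for the IV given covariates. Liu et al. (2020) developed parallel methods for treatment effects. Park and Tchetgen Tchetgen (2026) noted that the nuisance functions in such models are variation dependent, and reparametrized them for nonparametric efficient estimation. Olivas-Martinez and Tchetgen Tchetgen (2026) instead give bounds that avoid specifying the selection bias function.

A separate literature studies the limits of robustness. Robins and Ritov (1997) showed that identification does not ensure uniformly consistent estimation, and Robins et al. (2009) obtained lower bounds under smoothness assumptions. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) assume only that the nuisance functions lie near given fits. For several functionals, including the average treatment effect, they show that the usual product of errors cannot be improved. Those results do not cover the IV problem, where the exclusion restriction ties the nuisance functions together.

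In this paper, we find the minimax error in the model of Sun et al. (2018) as a function of all three misspecification errors, up to a nearly parametric sampling term. We treat a binary IV, a bounded outcome and a linear selection bias function, under the uniform bounds of Section 2 and a richness condition on the working models in Section 5.

Variation dependence turns out to supply additional robustness. If the outcome takes at least three values and is MNAR, the complete-case law determines the baseline propensity. This determination becomes unstable near MAR, which produces a square root in the minimax error. For a binary outcome it fails altogether. Our lower bounds apply to every estimator, including those based on higher-order orthogonal scores (Bonhomme, Jochmans and Weidner, 2024). Proofs are collected in a Supplemental Appendix.

## 2. Notation and Assumptions

We observe $n$ independent copies of $(X,Z,R,RY)$, where $R$ indicates response and $Z\in\{0,1\}$. The covariate vector $X$ has a Lebesgue density that is otherwise unrestricted.

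Let $\nu$ be a known probability measure on $[0,1]$ whose support contains $0$ and $1$. Outcome densities, and integrals with no stated measure, are with respect to $\nu$. The outcome is *binary* if $\nu$ has two support points. Otherwise it is *nonbinary*, which includes the continuous case.

For a constant $L\ge4$, let $\mathcal M=\mathcal M(L)$ consist of the laws satisfying the following assumptions.

**(IV.1) Exclusion restriction.** Given $(X,Z)=(x,z)$, the outcome has a density $f(y\mid x)$ that does not depend on $z$.

**(IV.2) Response mechanism.** $P(R=1\mid x,y,z)=\pi_z(x,y)=\operatorname{expit}\{\lambda_z(x)+\zeta y\}$.

**(IV.3) IV relevance.** $\lambda_1(x)-\lambda_0(x)\ge1/L$.

**(IV.4) Positivity.** $|\zeta|\le L$, $|\lambda_z|\le L$, $1/L\le f\le L$, and $q(x)=P(Z=1\mid x)$ lies in $[1/L,1-1/L]$.

The selection bias function $\zeta y$ is the one used in the simulations and application of Sun et al. (2018). Our targets are $\phi=E(Y)$ and $\zeta$. We assume no smoothness in $x$. A law is *covariate-free* if $f,\lambda,q$ do not depend on $x$.

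Suppressing $x$, write
$$b=e^{-\zeta y},\qquad t_z=e^{-\lambda_z},\qquad p_z=f\pi_z,\qquad s_z=\int p_z,\qquad r_z=p_z/s_z,$$
and put $q_1=q$, $q_0=1-q$. Thus $s_z$ is the response rate and $r_z$ is the complete-case density. The exclusion restriction says that
$$f=p_z(1+t_zb),\qquad z=0,1.\tag{2.1}$$

The analyst specifies working models $\lambda(\cdot;\omega)$, $r(\cdot;\theta)$ and $q(\cdot;\xi)$. Each is indexed by a bounded Euclidean set and is Lipschitz in its parameter in supremum norm. A model may consist of a single function, such as a fit from independent data.

We measure misspecification by
$$e_\lambda(P)=\min\Big\{1,\ \inf_\omega\|\lambda-\lambda(\cdot;\omega)\|_2\Big\},$$
and define $e_r(P)$ and $e_q(P)$ in the same way. The norms average over the law of $X$, uniformly over $z$, and over $\nu$, as applicable. Write $e(P)=(e_\lambda,e_r,e_q)$. In a constraint $e(P)\le\varepsilon\in[0,1]^3$, a coordinate equal to $0$ means that the model is correct, up to closure. A coordinate equal to $1$ imposes no restriction.

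Constants depend only on $L$, $\nu$ and the working models. The symbol $\asymp$ denotes equality up to such constant factors.

## 3. Identification from the Complete Cases

Under MAR, the complete-case law carries no information about the baseline propensity. The situation changes under MNAR. Put $v=b-1$ and $k_z=t_z/(1+t_z)$. By (2.1), as functions of $y$,
$$f\propto r_z(1+k_zv),\qquad \frac{r_1}{r_0}\propto\frac{1+k_0v}{1+k_1v}.\tag{3.1}$$
A nonconstant fractional linear function is determined by its values at three points. Hence, if the outcome is nonbinary and $\zeta\ne0$, then $(r,\zeta)$ determines $(k_0,k_1)$, and therefore $\lambda$ and $f$.

Recovery of a selection mechanism from a marginal independence has been studied for discrete models by Evans and Didelez (2015). We need a quantitative version that remains valid near MAR.

**Result 3.1.** *Consider two covariate-free laws in $\mathcal M$ with the same $\zeta$. Then*
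$$\|f-f'\|_2\le C\big(\|r-r'\|_2+|\zeta|\,\|\lambda-\lambda'\|_2\big).\tag{3.2}$$
*If the outcome is nonbinary, then also*
$$\zeta^2\|\lambda-\lambda'\|_2\le C\|r-r'\|_2.\tag{3.3}$$

**Example 1.** For small $u$, replace $k_z$ by $k_z^u=k_z+u\{1+k_zv(1)\}$, and replace $f$ by the density proportional to $f(1+uv)$. The new complete-case density is proportional to
$$r_z\left[1+\frac{uk_zv\{v-v(1)\}}{1+k_z^uv}\right].$$
For a binary outcome this equals $r_z$, so (3.3) fails. In general the change in $r$ is $O(|u|\zeta^2)$, so the factor $\zeta^2$ in (3.3) is sharp.

**Example 2.** Suppose the outcome is nonbinary, $\zeta\neq0$, and $r_z(y\mid x)\propto\exp\{A(x,y)+zD(y)\}$. This holds in a multinomial logistic model without covariate-by-IV interactions. Then (3.1) forces $\lambda_z(x)$ to be constant in $x$. Thus, whenever this outcome model is correct, any propensity model with a free intercept for each IV level is correct too.

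## 4. Estimation

### 4.1 An estimating function with additional robustness

A short calculation shows how (3.1) can be used. Fix working values $\hat\lambda,\hat r,\hat q$, and let $\zeta$ take its true value. Let $\mu$, $m_z$ and $\hat m_z$ be the means of the densities proportional to $f$, $br_z$ and $b\hat r_z$, respectively. The doubly robust function of Sun et al. (2018) is
$$G=R\{1+\hat t_Zb(Y)\}(Y-\hat m_Z)+\hat m_Z,$$
where $\hat t_z=e^{-\hat\lambda_z}$. By (2.1),
$$E(G\mid X,Z=z)=\mu+(\hat t_z-t_z)(m_z-\hat m_z)\int bp_z.$$
Their efficient score centers both the outcome and the IV. With that centering, if $\hat\lambda$ or $\hat r$ is correct, then
$$EG=\phi,\qquad E\{(Z-\hat q)(G-\hat\mu)\}=E\{(q-\hat q)(\mu-\hat\mu)\}.$$

Take $\hat\mu$ to be the mean of the density proportional to $\hat r_1(1+k_1v)$. If $k_1$ comes from $\hat\lambda$, the last expectation vanishes whenever two of the three working values are correct. For a nonbinary outcome, we can instead obtain $k_1$ by fitting (3.1) to $\hat r_1/\hat r_0$. The expectation then vanishes if $\hat r$ is correct, or if both $\hat\lambda$ and $\hat q$ are.

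Unbiasedness does not ensure that an estimating equation has a unique, well-separated root. We therefore use a different estimator to obtain a uniform guarantee.

### 4.2 Minimum distance estimation

Define the effective propensity error
$$\Lambda=\begin{cases}\varepsilon_\lambda,&\text{binary outcome},\\ \min(\varepsilon_\lambda,\ \varepsilon_r/\zeta^2),&\text{nonbinary outcome},\end{cases}$$
with $\Lambda=\varepsilon_\lambda$ when $\zeta=0$. Let
$$B(\varepsilon,\zeta)=\varepsilon_r\Lambda+\varepsilon_q\varepsilon_r+\varepsilon_q|\zeta|\Lambda.\tag{4.1}$$

Choose a supremum-norm $1/n$-net of polynomial size in each working model. Let $a$ index a triple of functions from these nets, together with values $\varepsilon_a\in[0,1]^3$, $\zeta_a\in[-L,L]$ and $\phi_a\in[0,1]$ whose coordinates are multiples of $1/n$. Let $\mathcal C_a$ consist of the laws in $\mathcal M$ such that:

- the selection bias parameter is $\zeta_a$;
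- the mean is within $1/n$ of $\phi_a$;
- the three distances from the chosen functions, truncated at $1$, are at most $\varepsilon_a$.

Discard the empty classes. Let $D_{aa'}$ be the $L^1$ distance between the convex hulls of the observed-data laws in $\mathcal C_a$ and $\mathcal C_{a'}$. By the Hahn–Banach theorem, there is a function $h_{aa'}$ of one observation with $|h_{aa'}|\le1$ and
$$Qh_{aa'}-Q'h_{aa'}\ge D_{aa'}\qquad\text{for all }Q\in\mathcal C_a,\ Q'\in\mathcal C_{a'}.\tag{4.2}$$
Let $\mathcal H$ be the finite set of these functions, and let $\mathbb P_n$ be the empirical measure. Choose $\hat a$ to minimize
$$J(a)=B(\varepsilon_a,\zeta_a)+\inf_{Q\in\mathcal C_a}\max_{h\in\mathcal H}|\mathbb P_nh-Qh|,$$
and set $(\hat\phi,\hat\zeta)=(\phi_{\hat a},\zeta_{\hat a})$.

**Result 4.1.** *For every $P\in\mathcal M$ and $n\ge2$,*
$$E_P\big(|\hat\phi-\phi|+|\hat\zeta-\zeta|\big)\le C\left[B\{e(P),\zeta\}+\sqrt{\frac{\log n}{n}}\right].$$

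The estimator does not use $e(P)$, and the misspecification need not be small. Separation of convex hulls and minimum distance selection are classical devices (Le Cam, 1973; Yatracos, 1985; Donoho and Liu, 1991). The step specific to this problem is to show that every mixture from $\mathcal C_a$ lies within $CB(\varepsilon_a,\zeta_a)$ of a law satisfying (IV.1) and (IV.2).

As an illustration, take a nonbinary outcome with $|\zeta|$ bounded away from zero. Then $B=O\{\varepsilon_r(\varepsilon_r+\varepsilon_q)\}$, which is of second order even when the propensity model is entirely wrong.

## 5. Lower Bounds

We now show that all three terms in (4.1) are necessary. Let
$$\mathcal P(\varepsilon)=\{P\in\mathcal M:e(P)\le\varepsilon\},$$
$$\mathcal P(\varepsilon,\zeta^\circ)=\{P\in\mathcal P(\varepsilon):|\zeta-\zeta^\circ|\le B(\varepsilon,\zeta^\circ)/4\}.$$

**Result 5.1.** *Suppose all three working models contain the corresponding components of a law $P^\circ\in\mathcal M(L/2)$ with selection bias parameter $\zeta^\circ$. There is a constant $c_1>0$ such that, for all $n$, all $\varepsilon\in[0,1]^3$ and either target $\psi\in\{\phi,\zeta\}$,*
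$$\inf_{\hat\psi}\sup_{P\in\mathcal P(\varepsilon,\zeta^\circ)}E_P|\hat\psi-\psi|\ge c_1\min\{\varepsilon_\lambda,B(\varepsilon,\zeta^\circ)\}.$$
*If $P^\circ$ is covariate-free and the propensity model contains all constant pairs in $[-L,L]^2$, the right side can be replaced by $c_1B(\varepsilon,\zeta^\circ)$.*

The minimum with $\varepsilon_\lambda$ affects the order only when $\varepsilon_\lambda<\varepsilon_q\varepsilon_r$. It appears because a completely known $\lambda$ reveals $\zeta$ through $E(R/\pi_Z)=1$.

By (A.1) in the Appendix, $B(\varepsilon,\zeta)\asymp B(\varepsilon,\zeta^\circ)$ throughout $\mathcal P(\varepsilon,\zeta^\circ)$. The bound $c_1B$ therefore matches Result 4.1 at each such $\zeta^\circ$, apart from the sampling term.

For global statements we use the following condition.

**(W)** The propensity model contains all constant pairs in $[-L,L]^2$. For each $\zeta\in[0,1]$, the three working models contain the components of some covariate-free law in $\mathcal M(L/2)$ with that value of $\zeta$.

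For a categorical outcome, (W) holds for logistic and multinomial logistic models with saturated intercept terms and sufficiently large parameter sets. For general $\nu$, its second part holds if the models contain $q=1/2$ and $r_z\propto\operatorname{expit}(z+\zeta y)$ for $0\le\zeta\le1$.

**Corollary 1.** *Assume (W), and put*
$$B^*(\varepsilon)=\varepsilon_\lambda\varepsilon_r+\varepsilon_q\varepsilon_r+\begin{cases}\varepsilon_q\varepsilon_\lambda,&\text{binary outcome},\\ \varepsilon_q\sqrt{\varepsilon_\lambda\varepsilon_r},&\text{nonbinary outcome}.\end{cases}$$
*For $\psi\in\{\phi,\zeta\}$, all $\varepsilon\in[0,1]^3$ and all $n\ge2$,*
$$C^{-1}B^*(\varepsilon)\le\inf_{\hat\psi}\sup_{P\in\mathcal P(\varepsilon)}E_P|\hat\psi-\psi|\le C\left\{B^*(\varepsilon)+\sqrt{\frac{\log n}{n}}\right\}.$$

When $0<\varepsilon_r\le\varepsilon_\lambda$, the square root is attained at $|\zeta|=\sqrt{\varepsilon_r/\varepsilon_\lambda}$. This is the strongest selection bias at which a propensity error of order $\varepsilon_\lambda$ can be hidden within the allowed error in the complete-case law. In particular, suppose only the complete-case model is trusted and the outcome is nonbinary. Misspecification of size $\varepsilon_r$ then costs $\sqrt{\varepsilon_r}$ in the worst case.

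**Corollary 2.** *Assume (W). The table states whether $\phi$ and $\zeta$ can be estimated uniformly consistently over the laws in $\mathcal M$ at which the listed models are correct. For each outcome type, the estimator of Section 4.2 has error $O(\sqrt{\log n/n})$ uniformly over the union of all cases marked "yes".*

| Models assumed correct | Binary outcome | Nonbinary outcome |
|---|---|---|
| IV and propensity | yes | yes |
| IV and complete-case | yes | yes |
| Propensity and complete-case | yes | yes |
| Complete-case only | no | yes |
| Propensity only | no | no |
| IV only | no | no |

The first two rows form the union model of Sun et al. (2018). Corollary 2 identifies every combination of their working models that can be added to it.

## 6. Conclusion

We have determined, up to constants and a sampling term, how misspecification of three working models limits IV estimation under MNAR. The exclusion restriction permits more than double robustness. The amount gained depends on whether the outcome is binary and on how close the law is to MAR.

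The minimum distance estimator establishes attainability, but we give neither an efficient algorithm nor a limiting distribution for it. We do not claim that the factor $\sqrt{\log n}$ is necessary. Multivalued IVs and richer selection bias functions are not treated here.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* **47**, 153–161.

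Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Liu, L., Miao, W., Sun, B., Robins, J. and Tchetgen Tchetgen, E. (2020). Identification and inference for marginal average treatment effect on the treated with an instrumental variable. *Statist. Sinica* **30**, 1517–1541.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Park, C. and Tchetgen Tchetgen, E. (2026). Nonparametric inference with an instrumental variable under a separable binary treatment choice model. Preprint.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

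Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica* **28**, 1965–1983. arXiv:1607.03197.

Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. *Biometrics* **73**, 1123–1131.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.

# Supplemental Appendix

By (IV.4), the quantities $b,t_z,p_z,s_z,1-s_z,r_z$ and $1+k_zv$ are bounded above and away from zero. By (IV.3), the differences $t_0-t_1$, $k_0-k_1$ and $s_1-s_0$ are bounded below by a positive constant.

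We also use the implication
$$|\zeta|+\varepsilon_r\asymp|\zeta'|+\varepsilon_r\quad\Longrightarrow\quad B(\varepsilon,\zeta)\asymp B(\varepsilon,\zeta').\tag{A.1}$$
Indeed, rescaling $\zeta$ by a constant factor changes $B$ by at most a constant factor. If $|\zeta|\le2\varepsilon_r$, then $\Lambda\ge\varepsilon_\lambda/4$, so $B\asymp\varepsilon_r(\varepsilon_\lambda+\varepsilon_q)$. These facts give $B(\varepsilon,\zeta)\asymp B(\varepsilon,|\zeta|+\varepsilon_r)$, and (A.1) follows.

## Proof of Result 3.1

By (3.1), $f=r_1(1+k_1v)/\int r_1(1+k_1v)$. Since $|v|\le C|\zeta|$, this gives (3.2).

For (3.3), assume $\zeta\ne0$ and put $\delta=\|r-r'\|_2$. By (3.1), the function $r_1r_0'-r_0r_1'$ is a factor bounded above and away from zero times
$$N=(1+k_0v)(1+k_1'v)-\gamma(1+k_1v)(1+k_0'v),$$
for some scalar $\gamma$. Hence $\|N\|_2\le C\delta$.

Extend $v/\zeta$ to $\zeta=0$ as $-y$. This function is strictly monotone in $y$, and $\nu$ has at least three support points. The Gram matrix of $1,v/\zeta,(v/\zeta)^2$ is therefore nonsingular. By continuity, it is uniformly nonsingular for $|\zeta|\le L$.

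The coefficients of $1,v,v^2$ in $N$ are thus $O(\delta)$, $O(\delta/|\zeta|)$ and $O(\delta/\zeta^2)$. The first bound gives $\gamma=1+O(\delta)$. With $d_z=k_z'-k_z$, the other two give
$$d_1-d_0=O(\delta/\zeta^2),\qquad k_0d_1-k_1d_0=O(\delta/\zeta^2).$$
Since $k_0-k_1$ is bounded below, $d_z=O(\delta/\zeta^2)$. The map from $k_z$ to $\lambda_z$ is Lipschitz on the relevant range, which proves (3.3). ∎

## Proof of Result 4.1

Let $\mathcal M^-$ be the model without (IV.3). We need this larger model because mixing can destroy relevance. Distances $\|Q-Q'\|_1$ refer to observed-data laws.

**Lemma 1.** *For $Q,Q'\in\mathcal M^-$,*
$$|\phi-\phi'|\le C(\|Q-Q'\|_1+|\zeta-\zeta'|).$$
*If $Q\{t_0(X)-t_1(X)\ge c_0\}\ge1/2$ for some $c_0>0$, then $|\zeta-\zeta'|\le C\|Q-Q'\|_1$, where this constant also depends on $c_0$.*

*Proof.* Put $\delta(x)=\sum_z\int|p_z-p_z'|$. Since $q_z\ge1/L$, we have $E_Q\delta(X)\le2L\|Q-Q'\|_1$. By (2.1),
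$$f=p_1+\Big(1-\int p_1\Big)\frac{bp_1}{\int bp_1}.$$
Thus $\int|f-f'|\le C(\delta+|\zeta-\zeta'|)$, and the first claim follows.

Now fix $x$ with $t_0-t_1\ge c_0$. We show that $|\zeta-\zeta'|\le C\delta(x)$, for which we may assume that $\delta(x)$ is below a small constant. The function
$$D=1/p_0-1/p_1=(t_0-t_1)b/f$$
is bounded away from zero, and $\int|D-D'|\le C\delta$. So $t_0'-t_1'$ is also bounded below by a positive constant.

With $\gamma=t_1/(t_0-t_1)$, we have $1/f=1/p_1-\gamma D$. Consequently
$$f'-f=ff'\{(\gamma'-\gamma)D+H\},\qquad \int|H|\le C\delta.$$
The left side integrates to zero. Hence $|\gamma'-\gamma|\le C\delta$, and then $\int|f-f'|\le C\delta$.

Since $\lambda_1+\zeta y=\operatorname{logit}(p_1/f)$, it follows that
$$\int|\lambda_1-\lambda_1'+(\zeta-\zeta')y|\le C\delta.$$
The functions $1$ and $y$ are linearly independent under $\nu$, so $|\zeta-\zeta'|\le C\delta(x)$. Integrating over the stated set of $x$ completes the proof. ∎

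**Lemma 2.** *Let finitely many laws $P_i\in\mathcal M$ share $\zeta$. Suppose their truncated distances from one triple $(\hat\lambda,\hat r,\hat q)$ are at most $\varepsilon$. For every convex combination $\bar P=\sum_iw_iP_i$, there is a law $Q\in\mathcal M^-$ with parameter $\zeta$ and mean $\sum_iw_i\phi(P_i)$ such that*
$$\|\bar P-Q\|_1+|\zeta|\,Q\{t_0(X)-t_1(X)<c_0\}\le CB(\varepsilon,\zeta).$$
*Here $t_z$ refers to $Q$, and $c_0>0$ is a constant.*

*Proof.* At each $x$, let $\mathsf E$ denote averaging over $i$ conditionally on $X=x$ under the mixture. Let $\sigma_\lambda,\sigma_r,\sigma_q,\sigma_f$ be the resulting standard deviations, using the $L^2$ norms in $(z,y)$.

A variance is at most the mean squared distance from any fixed point. It also equals half the mean squared distance between two independent draws. Use the first fact with the given triple, and the second with Result 3.1. In $L^2(\bar P_X)$, this yields
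$$\|\sigma_r\|\le C\varepsilon_r,\quad \|\sigma_q\|\le C\varepsilon_q,\quad \|\sigma_\lambda\|\le C\Lambda,\quad \|\sigma_f\|\le C(\varepsilon_r+|\zeta|\Lambda).\tag{A.2}$$
When a coordinate of $\varepsilon$ equals $1$, we use (IV.4) in place of the corresponding distance constraint.

Give $Q$ the covariate law $\bar P_X$, the parameter $\zeta$, and the components
$$\bar q_z=\mathsf Eq_z,\qquad \bar f=\mathsf Ef,\qquad \bar t_z=\frac{\mathsf E(q_zs_zt_z)}{\mathsf E(q_zs_z)}.$$
Then $Q\in\mathcal M^-$, and it has the required mean.

Multiply (2.1) by $q_z$ and average. Since $\mathsf E\{q_zs_z(t_z-\bar t_z)\}=0$, we obtain the exact identity
$$(1+\bar t_zb)\,\mathsf E(q_zp_z)-\bar q_z\bar f=\mathsf{Cov}(q_z,f)-b\,\mathsf E\{q_zs_z(t_z-\bar t_z)(r_z-\mathsf Er_z)\}.$$
Because $\bar t_z$ is a weighted mean, $\mathsf E\{q_zs_z(t_z-\bar t_z)^2\}\le\mathsf{Var}(t_z)$. The right side therefore has $L^1(\nu)$ norm at most $C(\sigma_q\sigma_f+\sigma_\lambda\sigma_r)$.

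Dividing by $1+\bar t_zb$ bounds the difference between the respondent densities of $\bar P$ and $Q$. The two laws have the same $(X,Z)$ margin, so the same bound holds for their nonresponse masses. Cauchy–Schwarz and (A.2) give $\|\bar P-Q\|_1\le CB$.

It remains to control relevance. Both $s_z$ and $s_zt_z$ are Lipschitz functions of $(\lambda,f)$, so
$$\bar t_z=\frac{\mathsf E(s_zt_z)}{\mathsf Es_z}+O\{\sigma_q(\sigma_\lambda+\sigma_f)\}.$$
For every $i$, the difference $s_1-s_0$ is bounded below. Also $s_0t_0\ge s_1t_1$, because $\int ft/(1+tb)$ increases in $t$. The displayed ratio at $z=0$ thus exceeds the ratio at $z=1$ by at least a constant $2c_0$.

Markov's inequality now gives
$$Q(\bar t_0-\bar t_1<c_0)\le C\|\sigma_q\|(\|\sigma_\lambda\|+\|\sigma_f\|).$$
Multiply by $|\zeta|$ and apply (A.2). ∎

We now prove Result 4.1. Write $B_a=B(\varepsilon_a,\zeta_a)$. Apply Lemma 2 to a mixture from $\mathcal C_a$ and a mixture from $\mathcal C_{a'}$.

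If either resulting law gives probability at least $1/2$ to $\{t_0-t_1\ge c_0\}$, Lemma 1 bounds $|\zeta_a-\zeta_{a'}|$. Otherwise Lemma 2 gives $|\zeta_a|+|\zeta_{a'}|\le C(B_a+B_{a'})$. In both cases, the first part of Lemma 1 then bounds the difference of the means. Taking the infimum over mixtures yields
$$|\zeta_a-\zeta_{a'}|+|\phi_a-\phi_{a'}|\le C(D_{aa'}+B_a+B_{a'}+n^{-1}).$$
By (4.2) and the triangle inequality, it follows that
$$|\zeta_a-\zeta_{a'}|+|\phi_a-\phi_{a'}|\le C\{J(a)+J(a')+n^{-1}\}.\tag{A.3}$$

Given the true law $P$, round $\zeta$ toward zero to the grid, keeping $f,\lambda,q$ and the covariate law fixed. This changes $r$ and the observed-data law by $O(1/n)$. The new law belongs to a class $\mathcal C_{a^*}$ with $\varepsilon_{a^*}\le e(P)+C/n$. We claim that
$$B_{a^*}\le C[B\{e(P),\zeta\}+n^{-1/2}].$$

For a binary outcome, this holds because $B$ is Lipschitz. For a nonbinary outcome with $e_r\le1/n$, it follows from $|\zeta|\Lambda\le\sqrt{\varepsilon_\lambda\varepsilon_r}$. If $e_r>1/n$, rounding inflates $e_r$ by at most a constant factor. The claim then follows from (A.1) and the Lipschitz dependence of $B$ on $(\varepsilon_\lambda,\varepsilon_q)$.

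Finally,
$$J(\hat a)\le J(a^*)\le B_{a^*}+C/n+\max_{h\in\mathcal H}|\mathbb P_nh-Ph|.$$
Since $|\mathcal H|\le n^C$, Hoeffding's inequality bounds the expected maximum by $C\sqrt{\log n/n}$. Apply (A.3) to $(\hat a,a^*)$. ∎

## Proof of Result 5.1

Put $\tau=|\zeta^\circ|$, and evaluate $B$ and $\Lambda$ at $\zeta^\circ$. Norms in this proof are supremum norms. Let $c>0$ be a sufficiently small constant. Constants in $O(\cdot)$ do not depend on $c$ or $x$.

We construct laws with parameter $\zeta=\zeta^\circ+\Delta$ whose average has the same observed-data law as $P^\circ$. The number $\Delta$ does not depend on $x$. Constructions that would have $\Delta=0$ are omitted.

**Step 1. Reduction to one covariate value.** Fix $x$. Let $p_z,s_z,r_z,q$ refer to $P^\circ$, and let $b=e^{-\zeta y}$ use the new parameter. For a positive function $p$ with $\int p<1$, define
$$F(p)=p+\Big(1-\int p\Big)\frac{bp}{\int bp}.$$
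By (2.1), the outcome density $F(p)$ and the intercept $-\log\{(1-\int p)/\int bp\}$ produce the respondent density $p$.

Let $f_z=F(p_z)$, let $\lambda_z'$ be the corresponding intercept, and put $\rho_z=bp_z/\int bp_z$. Then
$$\|f_z-f^\circ\|+|\lambda_z'-\lambda_z^\circ|=O(|\Delta|).$$
The derivative of $\int yf_z$ in $\zeta$ is $-(1-s_z)\operatorname{Var}_{\rho_z}(Y)$. Hence, for a constant $c_*>0$,
$$-\Delta^{-1}\int y(f_z-f^\circ)\ge c_*,\qquad z=0,1.\tag{A.4}$$

At each $x$ we will find two sets of components $(f^j,\lambda^j,q^j)$, $j=\pm1$, and mixing weights with the following properties.

(a) With parameter $\zeta$, the mixture reproduces the conditional law of $(Z,R,RY)$ under $P^\circ$.

(b) The deviations of $\lambda^j,r^j,q^j,f^j$ from those of $P^\circ$ are $O(c\varepsilon_\lambda)$, $O(c\varepsilon_r)$, $O(c\varepsilon_q)$ and $O(c)$, respectively.

(c) The average outcome density $\bar f$ is within $O(c|\Delta|)$ of a convex combination of $f_0$ and $f_1$.

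All the constructions are measurable in $x$ and have $|\Delta|=O(cB)$. We show that (a)–(c) imply a lower bound of order $|\Delta|$, using a randomization over covariate cells as in Robins and Ritov (1997).

Partition the covariate space into $K$ sets of equal $P_X^\circ$-probability. Attach an independent uniform variable to each set. At $x$, use component $+1$ if the variable for its set is below the mixing weight of that component at $x$, and use component $-1$ otherwise. Keep the covariate law $P_X^\circ$. For small $c$, property (b) puts every resulting law in $\mathcal P(\varepsilon,\zeta^\circ)$.

By (a), the averaged law of the sample agrees with $(P^\circ)^n$ whenever the $n$ covariates fall in distinct sets. The total variation distance is therefore at most $n^2/K$. The random value of $\phi$ has variance at most $1/K$. By (c) and (A.4), its expectation differs from $\phi^\circ$ by at least $c_*|\Delta|/2$.

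We may truncate any estimator to the bounded range of its target. Add its risk at $P^\circ$ to its average risk over the alternatives, apply the triangle inequality, and let $K\to\infty$. The maximal risk is at least $c_*|\Delta|/4$ for $\phi$, and at least $|\Delta|/2$ for $\zeta$.

Except in Step 3, the mixing weights are $1/2$ and we take
$$q^j=q+j\beta q(1-q)$$
for some $\beta\ge0$. The conditional means of $j$ given $Z=1$ and $Z=0$ are then $\beta_1=\beta(1-q)$ and $\beta_0=-\beta q$. In particular, $\beta_1-\beta_0=\beta$.

**Step 2. The term $\varepsilon_q\varepsilon_r$.** Take $\beta=c\varepsilon_q$ and $\Delta=c^2\min(\varepsilon_\lambda,\varepsilon_q\varepsilon_r)$. Set
$$\lambda^j=\lambda',\qquad f^j=qf_1+(1-q)f_0+j(f_1-f_0)/\beta.$$
The average of $f^j$ given $Z=z$ is $f_z$, so (a) and (c) hold. The change in $r$ is $O(\Delta/\beta)$ and the change in $\lambda$ is $O(\Delta)$, which gives (b).

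Under the additional hypothesis of Result 5.1, $\lambda'$ is constant in $x$ and belongs to the working model. It need not then be within $\varepsilon_\lambda$ of $\lambda^\circ$, and we may take $\Delta=c^2\varepsilon_q\varepsilon_r$.

**Step 3. The term $\varepsilon_r\min(\varepsilon_\lambda,\varepsilon_r/\tau)$.** Read the minimum as $\varepsilon_\lambda$ when $\tau=0$. Put
$$u=c\min(\varepsilon_\lambda,\varepsilon_r/\tau),\qquad \Delta=cu\varepsilon_r.$$
Keep $q$ fixed, and take $\lambda_0^j=\lambda_0'$ and $\lambda_1^j=\lambda_1'+ju$. Write $\pi=\operatorname{expit}(\lambda_1'+\zeta y)$ and $\pi^\pm=\operatorname{expit}(\lambda_1'\pm u+\zeta y)$. Define
$$h=\frac{2p_1-f_0(\pi^++\pi^-)}{\pi^+-\pi^-}=\frac{2(f_1-f_0)\pi}{\pi^+-\pi^-}+f_0(2\pi-1)\tanh(u/2).$$
Thus $h/f_0$ equals a scalar of size $O(u)$ plus a function of size $O(\Delta/u+u|\zeta|)=O(c\varepsilon_r)$.

Let $f^j$ be proportional to $f_0+jh$, with mixing weight $\frac12\int(f_0+jh)$. The weights sum to one and $\bar f=f_0$, which gives (c) and reproduces arm $0$. The definition of $h$ reproduces arm $1$, so (a) holds.

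Up to scalar factors, both $f^j/f_0$ and $\pi^\pm/\pi$ equal $1+O(c\varepsilon_r)$. This gives the bound on $r^j$ in (b). The other bounds in (b) are immediate.

If $\varepsilon_r\ge c^2\tau\Lambda$, Steps 2 and 3 already bound every term of $B$ as required. From now on we may therefore assume
$$\varepsilon_r<c^2\tau\Lambda.\tag{A.5}$$
It remains to obtain the terms $\varepsilon_r\Lambda$ and $\varepsilon_q\tau\Lambda$. All later choices have $|\Delta|\le\tau/2$, so $|\zeta|\asymp\tau$.

**Step 4. An exact splitting of the respondent densities.** For small scalars $\alpha_z$ and small bounded functions $g_z$ with $\int g_z=0$, set
$$p_z^j=p_z\{1+(j-\beta_z)(\alpha_z+g_z/\rho_z)\}.$$
These densities average to $p_z$ given $Z=z$. Define
$$W_z=s_z(r_z-\rho_z),\qquad \kappa_z(g)=\int\frac{p_zg}{\rho_z},\qquad T_zg=\frac{f_zg}{\rho_z}-\kappa_z(g)\rho_z,$$
and let $F_z(a)=F[p_z\{1+a(\alpha_z+g_z/\rho_z)\}]$.

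The argument of $F$ here has integral $s_z+a\{s_z\alpha_z+\kappa_z(g_z)\}$. Its normalized tilt by $b$ is $\rho_z+ag_z/(1+a\alpha_z)$. Substitution gives
$$F_z(a)=f_z+a(\alpha_zW_z+T_zg_z)-\frac{a^2\{\alpha_z+\kappa_z(g_z)\}}{1+a\alpha_z}\,g_z.\tag{A.6}$$

The two components satisfy the exclusion restriction exactly when
$$F_1(j-\beta_1)=F_0(j-\beta_0),\qquad j=\pm1.\tag{A.7}$$
In that case, let $f^j$ be the common value, with intercepts as in Step 1. Then (a) holds. The change in $r$ is $O(\|g\|)$, and the changes in $\lambda$ and $f$ are $O(|\Delta|+\|\alpha\|+\|g\|)$.

The linear term in (A.6) averages to zero given $Z=z$. Consequently
$$\bar f=qf_1+(1-q)f_0+O\{(\|\alpha\|+\|g\|)\|g\|\}.\tag{A.8}$$
When $\beta=0$, we also have
$$\bar f=f_0+O\{(|\alpha_0|+\|g_0\|)\|g_0\|\}.\tag{A.9}$$

**Step 5. Binary outcomes.** Functions with integral zero now form a one-dimensional space. Moreover $\|W_z\|\asymp\tau$, because $\rho_z$ is the tilt of $r_z$ by $e^{-\zeta y}$.

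For the term $\varepsilon_q\tau\varepsilon_\lambda$, take $\beta=c\varepsilon_q$, $\Delta=c\beta\tau\varepsilon_\lambda$ and $g_0=g_1=0$. Choose $\alpha_z$ so that
$$\alpha_zW_z=(f_1-f_0)/\beta.$$
Then (A.7) holds and $\|\alpha\|=O(c\varepsilon_\lambda)$. Property (b) follows, and (A.8) gives (c).

For the term $\varepsilon_r\varepsilon_\lambda$, take $\beta=0$, $g_0=0$, $\alpha_1=u=c\varepsilon_\lambda$ and $\Delta=cu\varepsilon_r$. Put $g_1=\gamma(f_1-f_0)/u$. The average of the two equations (A.7) holds if
$$\gamma\{1+\gamma\kappa_1(f_1-f_0)/u^2\}=1-u^2.$$
By (A.5), $\kappa_1(f_1-f_0)/u^2=O(\varepsilon_r/\varepsilon_\lambda)=O(c^2)$. There is therefore a unique solution $\gamma\in[1/2,2]$, and $\|g_1\|=O(c\varepsilon_r)$.

The half-difference of the two equations has the form $\alpha_0W_0=uW_1+O(\|g_1\|)$. Its right side has integral zero and does not involve $\alpha_0$. It therefore has a solution with $|\alpha_0|=O(u+c\varepsilon_r/\tau)=O(c\varepsilon_\lambda)$. This proves (b), and (A.9) gives $\bar f=f_0$.

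**Step 6. Nonbinary outcomes.** Now $\tau^2\Lambda\le\varepsilon_r$, so (A.5) implies $\tau<c^2$. Put $\ell=(y-\int yf^\circ)f^\circ$. Expanding the exponential tilts, and using $r_z=f^\circ+O(\tau)$, gives
$$W_z=\zeta s_z\ell+O(\tau^2),\qquad f_1-f_0=\Delta(s_1-s_0)\ell+O(\tau|\Delta|).\tag{A.10}$$
For $\int g=0$, we also have $|\kappa_z(g)|+\|T_zg-g\|=O(\tau\|g\|)$.

We first give a criterion for solving (A.7). Suppose that $0<u=O(c)$, $0\le\beta\le c$, $\|\alpha\|=O(u)$, and that $\alpha_1-\alpha_0$ is positive and of order $u$. Put $m=u+\beta$. By (A.6), the half-difference and the rescaled average of (A.7) read
$$Ag=d+\Gamma(g),\qquad g=(g_0,g_1)^\top,$$
where
$$A=\begin{pmatrix}-1&1\\-(\beta_0+\alpha_0)/m&(\beta_1+\alpha_1)/m\end{pmatrix},$$
$$d=\begin{pmatrix}\alpha_0W_0-\alpha_1W_1\\(f_1-f_0-\beta_1\alpha_1W_1+\beta_0\alpha_0W_0)/m\end{pmatrix}.$$
The entries of $A$ are bounded, and $|\det A|=(\beta+\alpha_1-\alpha_0)/m$ is bounded below. Thus $A^{-1}$ is bounded.

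The remainder $\Gamma$ preserves zero integrals and satisfies $\Gamma(0)=0$. On $\|g\|\le u$, its first coordinate has Lipschitz constant $O(\tau+u)$. Before division by $m$, its second coordinate has Lipschitz constant $O(\beta\tau+um+u\tau)$. These three contributions come, respectively, from $T_z-I$, from $a^2/(1+a\alpha_z)=1+O(m)$ at $a=j-\beta_z$, and from $\kappa_z(g_z)g_z$.

Hence $\Gamma$ has Lipschitz constant $O(\tau+m)$. If $\|d\|/u$ is sufficiently small, the contraction mapping theorem gives an exact solution of (A.7) with
$$g=A^{-1}d+O\{(\tau+m)\|d\|\}.\tag{A.11}$$

*The term $\varepsilon_r\Lambda$.* Take $\beta=0$, $u=c^2\Lambda$ and $\Delta=cu\varepsilon_r$. Set
$$\alpha_1=-\frac u{s_1},\qquad \alpha_0=-\frac u{s_0}+\frac{\Delta(s_1-s_0)}{\alpha_1\zeta s_0},\qquad g^*=\frac{\Delta(s_1-s_0)}{\alpha_1}\ell.$$
By (A.5), the second term in $\alpha_0$ is $O(c\varepsilon_r/\tau)=O(cu)$. The conditions on $\alpha$ therefore hold.

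By (A.10),
$$d=A(0,g^*)^\top+O(u\tau^2+\tau\Delta/u)=A(0,g^*)^\top+O(c^2\varepsilon_r).$$
In particular, $\|d\|=O(c\varepsilon_r)=O(cu)$. Equation (A.11) gives $\|g_1\|=O(c\varepsilon_r)$ and $\|g_0\|=O(c^2\varepsilon_r)$. This proves (b). By (A.9), $\bar f-f_0=O(uc^2\varepsilon_r)=O(c\Delta)$, which proves (c).

*The term $\varepsilon_q\tau\Lambda$.* If $\tau\Lambda>c^2\varepsilon_q$, this term is at most $c^{-2}\tau^2\Lambda^2\le c^{-2}\varepsilon_r\Lambda$, so it is already covered. Otherwise take
$$\beta=c\varepsilon_q,\qquad \Delta=-c\beta\zeta^\circ\Lambda,\qquad u=-\frac{\Delta(s_1-s_0)}{\beta\zeta},\qquad \alpha_z=-\frac u{s_z}.$$
Then $u$ is positive and of order $c\Lambda$, and the conditions on $\alpha$ hold.

The terms in $\ell$ from (A.10) cancel in both coordinates of $d$, leaving $\|d\|=O(u\tau^2)$. Thus $\|g\|=O(u\tau^2)=O(c\varepsilon_r)$, which proves (b). The remainder in (A.8) is
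$$O(u^2\tau^2)=O(|\Delta|\tau\Lambda/\varepsilon_q)=O(c^2|\Delta|),$$
which proves (c).

We have obtained lower bounds of orders $\min(\varepsilon_\lambda,\varepsilon_q\varepsilon_r)$, $\varepsilon_r\Lambda$ and $\varepsilon_q\tau\Lambda$. Under the additional hypothesis, the first is replaced by $\varepsilon_q\varepsilon_r$. Taking the largest of the three proves both assertions. ∎

## Proofs of Corollaries 1 and 2

For a binary outcome, $B(\varepsilon,\zeta)\le LB^*(\varepsilon)$ when $|\zeta|\le L$, and $B(\varepsilon,1)=B^*(\varepsilon)$.

For a nonbinary outcome, $\Lambda\le\varepsilon_\lambda$ and $|\zeta|\Lambda\le\sqrt{\varepsilon_\lambda\varepsilon_r}$, so $B\le B^*$. If $\varepsilon_r<\varepsilon_\lambda$, equality holds at $\zeta=\sqrt{\varepsilon_r/\varepsilon_\lambda}$. Otherwise $B(\varepsilon,0)\ge B^*(\varepsilon)/2$.

In each case, (W) allows the second assertion of Result 5.1 to be applied at the stated value of $\zeta$. Together with Result 4.1, this proves Corollary 1.

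For Corollary 2, set the coordinates of $\varepsilon$ to $0$ for the listed models and to $1$ for the others. Then $B^*(\varepsilon)=0$ in each case marked "yes", and $B^*(\varepsilon)\ge1$ in each case marked "no". The estimator in Result 4.1 does not depend on $\varepsilon$, so its bound holds over the union of the former cases. ∎
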